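# The Information Lost by a Settled G-Filter: Lower Bounds and Matching Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-filter approach to line spectral analysis compresses $L$ samples into one state vector of size $n$. The filter is required to have settled, meaning that $\|A^L\|\le\varepsilon$ for its normalized state matrix $A$. We determine the cost of this requirement for one sinusoid in white Gaussian noise. We prove an explicit lower bound on the fraction of the signal-to-noise ratio that is lost, valid for all pole configurations. Suppose that $n\to\infty$ with $\log(1/\varepsilon)\ll n\ll L$ and $\varepsilon\log n\to0$. Then the least loss at a prescribed frequency is asymptotic to $2\log(1/\varepsilon)/(\pi^2n)$, and the least loss of Fisher information about the frequency is three times as large. A damped frequency-sampling bank attains both values. For fixed $\varepsilon$ and $1\ll n\ll L$, a different construction does better, and the optimal signal-to-noise loss has the exact order $n^{-1-(2/\pi)\arcsin\varepsilon}$. In the main simulation setting of Zhu and Tang, their repeated-pole filter loses 28% on average over its band. The sampling bank loses 7.1%, and no settled filter of the same size loses less than 6.5%.

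**Key words:** Line spectral analysis, G-filter, filter design, settling time, Cramér–Rao bound, Nevanlinna–Pick interpolation.

## 1 Introduction

In many frequency estimation problems the sinusoids are known to lie in a given band. It is then natural to compress the record before running an expensive estimator. Georgiou (2000) showed that the state of a stable single-input linear system, now called a *G-filter*, is well suited to this purpose, because its covariance admits a decomposition of Carathéodory–Fejér type. Amini and Georgiou (2006) developed tunable estimators on this basis, with a rule for placing one repeated pole.

Zhu and Tang (2026) combined G-filters with atomic norm minimization (ANM). Their semidefinite program has the size of the filter and needs a single state vector. Since their signal model describes the steady state, they run the filter until the corresponding power of the state matrix has norm below a tolerance $\varepsilon$. Tang and Zhu (2026) keep this rule while allowing several output vectors and several repeated poles. The optimal choice of the filter is the fourth open question of Zhu and Tang (2026). Information that is absent from the state cannot be recovered by ANM or any other method. We therefore ask how much information a settled filter can keep.

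For unconstrained linear compression the answer is classical. A band of half-width $W$ is captured almost perfectly by slightly more than $LW/\pi$ prolate sequences (Slepian, 1978), and Anderson (1993) studied compressions that preserve the Cramér–Rao bound. For recursive filters, the closest results known to us concern the approximation of a pure delay. François, Orvieto and Bach (2025) bound the squared error of an $n$-state approximation of a delay $\tau$ from below by $1-n/(\tau+1)$, and propose equally spaced damped poles. Baratchart et al. (2026) give lower bounds for the $H^2$ rational approximation of delays and other Blaschke products. These bounds do not involve a settling constraint. The loss studied here is caused by that constraint, and it persists even when the band is a single point.

Our results concern one complex sinusoid (cisoid) in white Gaussian noise.

- Theorem 1 bounds from below the loss of signal-to-noise ratio (SNR) of every settled G-filter, averaged over any band. The bound is explicit and holds for all $n<L$ and $0<\varepsilon<1$.
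- Theorem 2 shows that a damped frequency-sampling bank nearly attains this bound when $\varepsilon$ is small. The state of this bank satisfies the atomic model of Zhu and Tang exactly, transient included.
- Theorem 3 treats the Cramér–Rao bound for the frequency. Corollary 1 gives the sharp asymptotic constants at a prescribed frequency when $\varepsilon\log n\to0$, $\log(1/\varepsilon)=o(n)$, and $n/L$ stays away from one.
- Theorem 4 shows that the optimal SNR loss has the order $(\log(1/\varepsilon)/n)^{1+(2/\pi)\arcsin\varepsilon}$ on bands of width $O(1/L)$. Here $\varepsilon$ is bounded away from one, and $n$ lies between $\log(1/\varepsilon)$ and a constant fraction of $L$.

Several ingredients are borrowed. The sampling bank is a classical structure (Rabiner and Schafer, 1971), also known as the damped sliding DFT (Jacobsen and Lyons, 2003); our contribution is its optimality. The settling condition is a quantitative form of the angle condition in the theory of bases of exponentials (Hruščev, Nikol'skii and Pavlov, 1981). From that theory and from Helson and Szegő (1960) we take the idea of comparing a generating function with an analytic function whose values lie in a sector. This is the source of the arcsine.

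Sec. 2 states the problem and Sec. 3 recalls the necessary background. Sec. 4 describes all settled filters. The lower bound is proved in Sec. 5, and the sampling bank is analyzed in Sec. 6. Sec. 7 deals with the Cramér–Rao bound and Sec. 8 with a fixed tolerance. Sec. 9 evaluates the formulas on an example, and Sec. 10 concludes.

### 1.1 Notation

- $\mathbb D$ is the open unit disc and $\mathbb T$ the unit circle. An integral without a differential is a mean over $\mathbb T$.
- $\langle\mathbf x,\mathbf y\rangle=\mathbf y^*\mathbf x$, and $\|\cdot\|$ is the Euclidean or spectral norm. A vector in $\mathbb C^L$ is identified with the polynomial of degree less than $L$ that has those coefficients.
- $P(p,\theta)=(1-|p|^2)/|e^{i\theta}-p|^2$ is the Poisson kernel.
- For a tolerance $\varepsilon\in(0,1)$ and a length $L$,
$$h=\log\frac1\varepsilon,\qquad r=\varepsilon^{1/L},\qquad \kappa=\frac{1-\varepsilon}{1+\varepsilon},\qquad \alpha=\arcsin\varepsilon,\qquad \gamma=\frac{2\alpha}{\pi}.$$
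Note that $\gamma\le\varepsilon$ and $\kappa\le e^{-2\varepsilon}$.

## 2 Filter design problem

We observe
$$y(t)=ae^{i\theta t}+w(t),\qquad t=0,\dots,L-1,$$
where $a\ne0$ is an unknown complex amplitude and $w$ is circular white Gaussian noise of variance $\sigma^2$. A G-filter of size $n$ is the recursion
$$\mathbf x(t)=A\mathbf x(t-1)+\mathbf b\,y(t),\qquad \mathbf x(-1)=\mathbf 0,$$
with $A\in\mathbb C^{n\times n}$ Schur stable and $(A,\mathbf b)$ reachable. Its transfer function is $G(z)=(I-z^{-1}A)^{-1}\mathbf b$. As in Zhu and Tang (2026, Sec. 9.1), coordinates are chosen so that $AA^*+\mathbf b\mathbf b^*=I$. Unless stated otherwise, $1\le n<L$.

The estimator receives $\mathbf x:=\mathbf x(L-1)$. An initial state would enter this vector through $A^L$, so we call the filter **settled** if
$$\|A^L\|\le\varepsilon. \tag{1}$$
The single-output rule of Zhu and Tang (2026, Sec. 9.2) is $\|A^{L-1}\|<\varepsilon$. It implies (1) because $\|A\|\le1$, and it differs from (1) essentially by one sample.

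Put $\Phi=[\mathbf b\ \ A\mathbf b\ \cdots\ A^{L-1}\mathbf b]$ and $\mathbf e_\theta=(e^{-i\ell\theta})_{\ell=0}^{L-1}$. The time-reversed record $\mathbf y$ equals $ae^{i\theta(L-1)}\mathbf e_\theta$ plus white noise, and $\mathbf x=\Phi\mathbf y$. Knowing $\mathbf x$ is equivalent to knowing the orthogonal projection $\Pi\mathbf y$, where $\Pi=\Phi^*(\Phi\Phi^*)^{-1}\Phi$. We write $\Pi^\perp=I-\Pi$.

The matched filter achieves the SNR $L|a|^2/\sigma^2$ on the full record, and $\|\Pi\mathbf e_\theta\|^2|a|^2/\sigma^2$ on the state. The **loss** of the G-filter is therefore
$$\delta(\theta)=\|\Pi^\perp\mathbf e_\theta\|^2/L .$$
Given a band $[\theta_0-W,\theta_0+W]$ with $0\le W\le\pi$, let $\bar\delta$ be the mean of $\delta$ over the band. For $W=0$ this means $\bar\delta=\delta(\theta_0)$.

*The design problem is to minimize $\bar\delta$ over all settled G-filters of size $n$.*

Multiplying $A$ by a unimodular number translates $\delta$ and preserves (1). We thus take $\theta_0=0$ in all proofs.

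**Remark 1.** The mean of $1-\delta$ over the circle is $\operatorname{tr}\Pi/L=n/L$, so $\bar\delta\ge1-\pi n/(LW)$. This dimension count says nothing once $n\ge LW/\pi$. Without (1), a single pole approaching $e^{i\theta_0}$ makes $\delta(\theta_0)$ arbitrarily small.

## 3 Review of the G-filter and its model space

Let $p_1,\dots,p_n$ be the eigenvalues of $A$, counted with multiplicity. We call them the poles. Any $n$ points of $\mathbb D$ are the poles of some G-filter. Set
$$\chi(z)=\prod_{j=1}^n(z-p_j),\qquad B(z)=\prod_{j=1}^n\frac{z-p_j}{1-\bar p_jz}.$$

We use standard facts on the model space $\mathcal K_B=H^2\ominus BH^2$; see Garcia, Mashreghi and Ross (2016). It consists of the rational functions with denominator $\prod_j(1-\bar p_jz)$ and numerator of degree less than $n$. Its reproducing kernel at $\zeta$ is $(1-\overline{B(\zeta)}B(z))/(1-\bar\zeta z)$. An orthonormal basis is given by the Takenaka–Malmquist functions
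$$\phi_j(z)=\frac{\sqrt{1-|p_j|^2}}{1-\bar p_jz}\prod_{l<j}\frac{z-p_l}{1-\bar p_lz}.$$

The normalization gives $\sum_{\ell\ge0}A^\ell\mathbf b\mathbf b^*A^{*\ell}=I$. Hence $\mathbf u\mapsto\mathbf b^*(I-zA^*)^{-1}\mathbf u$ is a unitary map from $\mathbb C^n$ onto $\mathcal K_B$, and it turns $A^*$ into the backward shift. In particular,
$$G(e^{it})^*G(e^{i\theta})=\sum_{j=1}^n\phi_j(e^{it})\overline{\phi_j(e^{i\theta})},\qquad \|G(e^{i\theta})\|^2=\sum_{j=1}^nP(p_j,\theta). \tag{2}$$
We call the last quantity the *gain*. It equals the derivative of $\arg B(e^{i\theta})$.

Since $A$ is unitarily equivalent to the compressed shift on $\mathcal K_B$, the theorem of Sarason (1967) gives
$$\|A^L\|=\min\{\|f\|_\infty:\ f\in H^\infty,\ z^L-f\in BH^\infty\}. \tag{3}$$
The minimum is attained by a constant multiple of a finite Blaschke product.

**Lemma 1.** *For every G-filter of size $n<L$,*
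$$L\delta(\theta)=\max\left\{\frac{|g(e^{i\theta})|^2}{\int|g|^2}:\ g\ne0\text{ a polynomial},\ \deg g<L,\ \chi\mid g\right\}. \tag{4}$$
*The maximizers are the nonzero multiples of $\Pi^\perp\mathbf e_\theta$. For every settled G-filter of size $n\le L$,*
$$\kappa L(1-\delta(\theta))\le\|G(e^{i\theta})\|^2\le\kappa^{-1}L(1-\delta(\theta)). \tag{5}$$

**Proof.** We have $\Phi g=g(A)\mathbf b$. By reachability, this vanishes exactly when $\chi\mid g$. Since $\langle g,\mathbf e_\theta\rangle=g(e^{i\theta})$, the first two claims follow from the Cauchy–Schwarz inequality in $\ker\Phi$.

Put $X=e^{-iL\theta}A^L$. Then
$$\Phi\mathbf e_\theta=(I-X)G(e^{i\theta}),\qquad \Phi\Phi^*=I-XX^*, \tag{6}$$
so $L(1-\delta)=G^*(I-X)^*(I-XX^*)^{-1}(I-X)G$. For a unit vector $\mathbf u$, let $x=\|X^*\mathbf u\|\le\varepsilon$. Then $\mathbf u^*(I-XX^*)\mathbf u=1-x^2$, while $\|(I-X^*)\mathbf u\|$ lies between $1-x$ and $1+x$. Thus
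$$\kappa(I-X)(I-X)^*\le I-XX^*\le\kappa^{-1}(I-X)(I-X)^*.$$
Inverting these inequalities gives (5). $\square$

## 4 Structure of settled G-filters

Every settled filter is part of a settled filter of size $L$, which loses nothing.

**Lemma 2 (Completion).** *Let $f$ be analytic on $\overline{\mathbb D}$ with $|f|\le\varepsilon$. Then $F=z^L-f$ has exactly $L$ zeros $q_1,\dots,q_L$ in $\overline{\mathbb D}$, and $|q_j|\le r$. Any G-filter whose poles form a sublist of these zeros is settled. Every settled filter arises in this way.*

**Proof.** Rouché's theorem gives the number of zeros, and $|q_j|^L=|f(q_j)|\le\varepsilon$. The other two statements follow from (3). $\square$

Given a settled filter, fix such an $f$ and number the zeros so that $q_j=p_j$ for $j\le n$. Define the **missing gain**
$$N(\theta)=\sum_{j>n}P(q_j,\theta).$$
We also need the functions
$$S(z)=\prod_{j=1}^L(z-q_j),\qquad S^\sharp(z)=\prod_{j=1}^L(1-\bar q_jz),\qquad \Omega=|S^\sharp|^2,\qquad Y=(1-\varepsilon^2)\frac{SS^\sharp}{F},$$
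$$T(z)=\sum_{j=1}^L\operatorname{Re}\frac{1+\bar q_jz}{1-\bar q_jz}=L-2\operatorname{Re}\frac{z(S^\sharp)'(z)}{S^\sharp(z)}. \tag{7}$$
The function $Y$ is analytic and has no zeros on $\overline{\mathbb D}$. Finally, put
$$\rho_0=e^{-2\kappa/L},\qquad M=\frac{1+\rho_0}{1-\rho_0}=\coth\frac\kappa L .$$
Since $L\ge2$, we have $L/\kappa\le M\le 5L/(4\kappa)$.

**Lemma 3.** *On $\overline{\mathbb D}$, and for every $\theta$:*

(a) $\kappa L\le T\le L/\kappa$;

(b) $|\arg Y|\le\alpha$ *and* $(1-\varepsilon)\Omega\le|Y|\le(1+\varepsilon)\Omega$;

(c) $\kappa^2\le\Omega(\rho_0e^{i\theta})/\Omega(e^{i\theta})\le\kappa^{-2}$.

**Proof.** (a) On $\mathbb T$, the function $T$ is the gain of the filter with poles $q_1,\dots,q_L$. That filter is settled and has $\Pi=I$, so (5) gives (a) on $\mathbb T$. The bounds extend to the disc because $T$ is harmonic.

(b) On $\mathbb T$ we have $S=z^L\overline{S^\sharp}$, and therefore
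$$Y=\Omega\,\frac{1-\varepsilon^2}{1-z^{-L}f}. \tag{8}$$
The map $\zeta\mapsto(1-\varepsilon^2)/\zeta$ preserves the disc $|\zeta-1|\le\varepsilon$. Hence $|Y-\Omega|\le\varepsilon\Omega$ on $\mathbb T$, which gives (b) there. The bound on the argument extends inside by Poisson's formula and the convexity of the sector. The bounds on the modulus extend by the maximum principle for $Y/(S^\sharp)^2$ and its reciprocal.

(c) By (7) and (a),
$$|\rho\,\partial_\rho\log\Omega(\rho e^{i\theta})|=|L-T|\le L(1-\kappa)/\kappa .$$
So $\log\Omega$ changes by at most $2(1-\kappa)\le2\log(1/\kappa)$ between $\rho_0$ and $1$. $\square$

## 5 Lower bound on the loss

Let $\Psi(z)$ be the mean of $P(z,\theta)$ over $|\theta|\le W$. It is positive and harmonic in $\mathbb D$.

For $0<s<1$, the function $t\mapsto\Psi(se^{it})$ is even and nonincreasing on $[0,\pi]$. This is clear for $W=0$. For $W>0$ its derivative is $(P(s,t+W)-P(s,t-W))/(2W)$, which is nonpositive because $\cos(t+W)\le\cos(t-W)$.

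Define
$$D(\nu)=\frac1\pi\int_{\pi\nu/L}^{\pi}\Psi(re^{it})\,dt\qquad(0\le\nu\le L),$$
and $D(\nu)=0$ for $\nu>L$. For $W=0$ and $0<\nu\le L$, integrating the Poisson kernel gives
$$D(\nu)=\frac2\pi\arctan\left(\tanh\frac h{2L}\,\cot\frac{\pi\nu}{2L}\right). \tag{9}$$

**Theorem 1.** *Let $0<\varepsilon<1$ and $1\le n<L$. For every band and every settled G-filter of size $n$,*
$$\bar\delta\ \ge\ \kappa^8\,D\!\left(\frac{n+1+\gamma}{\kappa}\right)^{1+\gamma}. \tag{10}$$

The proof has two steps. The first shows that the zeros $q_j$ cannot crowd near the band. When they are swept onto the circle of radius $r$ by harmonic measure, they become almost uniformly distributed. Any $n$ of them must therefore leave a definite part of the gain unused.

**Proposition 1.** *The mean of $N$ over the band is at least $\kappa L\,D(\nu)$, where $\nu=(n+1+\gamma)/\kappa$.*

**Proof.** We may assume $\nu\le L$. The mean in question is $\sum_{j>n}\Psi(q_j)$.

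Fix $s\in(r,1)$ and write $z=se^{it}$. On this circle $|z^{-L}f|<1$, and
$$S=\frac{z^L\,(1-z^{-L}f)\,Y}{(1-\varepsilon^2)\,S^\sharp}.$$
Put $\omega(t)=2\arg(1-z^{-L}f(z))+2\arg Y(z)$, with principal values. This function is smooth and periodic, and $|\omega|\le\pi(1+\gamma)$ by Lemma 3(b). Differentiating the argument of $S$ and using (7), we obtain
$$\sum_{j=1}^L\operatorname{Re}\frac{z+q_j}{z-q_j}=2\operatorname{Re}\frac{zS'(z)}{S(z)}-L=T(z)+\omega'(t). \tag{11}$$

Let $\tau=\Psi(re^{i\pi\nu/L})$. Let $H$ be the harmonic function in $|z|<s$ with boundary values $\min\{\Psi,\tau\}$. By the maximum principle, $H\le\Psi$ and $H\le\tau$. The boundary values are nonnegative and Lipschitz. By the monotonicity noted above, their total variation is at most $2\tau$.

All the $q_j$ lie in $|z|<s$. Poisson's formula, (11), Lemma 3(a) and an integration by parts give
$$\begin{aligned}
\sum_{j=1}^LH(q_j)&=\int_{-\pi}^{\pi}H(se^{it})\big(T(se^{it})+\omega'(t)\big)\frac{dt}{2\pi}\\
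&\ge\kappa L\int_{-\pi}^{\pi}H(se^{it})\frac{dt}{2\pi}-(1+\gamma)\tau .
\end{aligned}$$
The first $n$ terms on the left add up to at most $n\tau$, and each remaining term is at most $\Psi(q_j)$. Letting $s\downarrow r$ yields
$$\sum_{j>n}\Psi(q_j)\ge\kappa L\int_{-\pi}^\pi\min\{\Psi(re^{it}),\tau\}\frac{dt}{2\pi}-\kappa\nu\tau .$$
The integral equals $\tau\nu/L+D(\nu)$, which proves the claim. $\square$

The second step converts missing gain into lost SNR. Inequality (5) does not suffice, since it determines $\delta$ only up to an additive error of order $\varepsilon$, and the loss can be much smaller than that.

Let $R$ be the Blaschke product with zeros $q_{n+1},\dots,q_L$, and let
$$k_\theta(z)=\frac{1-\overline{R(e^{i\theta})}R(z)}{1-e^{-i\theta}z}$$
be the reproducing kernel of $\mathcal K_R$ at $e^{i\theta}$. Then $k_\theta(e^{i\theta})=\int|k_\theta|^2=N(\theta)$.

**Proposition 2.** *For every $\theta$,*
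$$\kappa^6\left(\frac{N(\theta)}L\right)^{1+\gamma}\le\ \delta(\theta)\ \le\ \frac{\Omega(e^{i\theta})}{L}\int\frac{|k_\theta|^2}{\Omega}. \tag{12}$$

**Proof.** The polynomials in (4) are exactly the functions $BS^\sharp k$ with $0\ne k\in\mathcal K_R$. Hence
$$L\delta(\theta)=\max_{0\ne k\in\mathcal K_R}\frac{\Omega(e^{i\theta})\,|k(e^{i\theta})|^2}{\int|k|^2\Omega}. \tag{13}$$
Since $k(e^{i\theta})=\int k\bar k_\theta$, the Cauchy–Schwarz inequality gives the upper bound.

For the lower bound take $k=k_\theta$. Put $d=|e^{it}-e^{i\theta}|$. We have
$$|k_\theta(e^{it})|^2\le N(\theta)N(t)\le M^2,\qquad |k_\theta(e^{it})|^2\le4/d^2,$$
by the reproducing property with Lemma 3(a), and by the formula for $k_\theta$. On the other hand,
$$\frac1{P(\rho_0e^{i\theta},t)}=\frac1M+\frac{M^2-1}{4M}\,d^2\le\frac1M+\frac{Md^2}4 .$$
Thus $|k_\theta(e^{it})|^2\le2M\,P(\rho_0e^{i\theta},t)$.

We now apply Lemma A.1 from the appendix to $Z=Y$. Together with Lemma 3(b) and (c), it gives
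$$\int|k_\theta|^2\Omega\le\frac{N(\theta)^{1-\gamma}(4M)^\gamma}{(1-\varepsilon)(1-\gamma)}\,|Y(\rho_0e^{i\theta})|\le\frac{N(\theta)^{1-\gamma}(5L/\kappa)^\gamma}{\kappa^3(1-\gamma)}\,\Omega(e^{i\theta}).$$
By (13),
$$\delta(\theta)\ge\kappa^3(1-\gamma)\,5^{-\gamma}\kappa^\gamma\,\big(N(\theta)/L\big)^{1+\gamma}.$$
Each of $1-\gamma$, $5^{-\gamma}$ and $\kappa^\gamma$ is at least $\kappa$. $\square$

**Proof of Theorem 1.** Average the lower bound in (12) over the band. Jensen's inequality and Proposition 1 give $\bar\delta\ge\kappa^6(\kappa D(\nu))^{1+\gamma}\ge\kappa^8D(\nu)^{1+\gamma}$. $\square$

**Remark 2 (Multiple output vectors).** Suppose that the record is longer and all states from time $L-1$ on are kept, as in Tang and Zhu (2026). Since $\mathbf x(t)-A\mathbf x(t-1)=\mathbf b\,y(t)$, these data are equivalent to $\mathbf x(L-1)$ together with the later raw samples. The SNR lost is still $L\delta(\theta)|a|^2/\sigma^2$, so Theorem 1 bounds it as well.

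## 6 The frequency-sampling bank

The proof of Proposition 1 suggests spreading the poles evenly over an arc of the circle of radius $r$. Define
$$q_j=r\exp\left(i\theta_0+\frac{i\pi(2j-n-1)}L\right),\qquad j=1,\dots,L. \tag{14}$$
The **sampling bank** is the G-filter with poles $q_1,\dots,q_n$. Put $\zeta=(-1)^{n+1}e^{iL\theta_0}$.

**Theorem 2.** *The sampling bank satisfies $A^L=\varepsilon\zeta I$, so it is settled. For every band centred at $\theta_0$,*
$$\bar\delta\le\kappa^{-1}D(n-1). \tag{15}$$
*Moreover, for the input $\sum_{k=1}^ma_ke^{i\theta_kt}+w(t)$ and zero initial state,*
$$\mathbf x=\sum_{k=1}^m c_k\,G(e^{i\theta_k})+\tilde{\mathbf w},\qquad c_k=a_ke^{i\theta_k(L-1)}\big(1-\varepsilon\zeta e^{-iL\theta_k}\big), \tag{16}$$
*where $\tilde{\mathbf w}$ has covariance $\sigma^2(1-\varepsilon^2)I$.*

**Proof.** The points (14) are the $L$ distinct roots of $z^L=\varepsilon\zeta$. Hence $A$ is diagonalizable and $A^L=\varepsilon\zeta I$. Formula (16) and the noise covariance follow from (6).

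Put $\eta(\theta)=(1-\varepsilon\bar\zeta e^{iL\theta})/\sqrt{1-\varepsilon^2}$, so that $\kappa\le|\eta|^2\le1/\kappa$. By (2) and (6),
$$\mathbf e_t^*\Pi\mathbf e_\theta=\sum_{j\le n}\xi_j(t)\overline{\xi_j(\theta)},\qquad \xi_j(\theta):=\eta(\theta)\phi_j(e^{i\theta}),$$
where the $\phi_j$ are formed from the list $q_1,\dots,q_L$. The same identity holds for the filter with all $L$ poles, whose projection is $I$. Subtracting, we get
$$\mathbf e_t^*\Pi^\perp\mathbf e_\theta=\sum_{j>n}\xi_j(t)\overline{\xi_j(\theta)},\qquad L\delta(\theta)=|\eta(\theta)|^2N(\theta). \tag{17}$$
Therefore $\bar\delta\le(\kappa L)^{-1}\sum_{j>n}\Psi(q_j)$.

With $\theta_0=0$, the arguments $t_j\in(-\pi,\pi]$ of the unused points are $2\pi/L$ apart and satisfy $|t_j|\ge(n+1)\pi/L$. By monotonicity, $\Psi(q_j)$ is at most the mean of $\Psi(re^{it})$ over the interval of length $2\pi/L$ that extends from $t_j$ toward the origin. These intervals do not overlap and lie in $(n-1)\pi/L\le|t|\le\pi$. Hence $\sum_{j>n}\Psi(q_j)\le LD(n-1)$. $\square$

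By (16), the transient only rescales the amplitudes. The semidefinite programs of Zhu and Tang (2026) therefore apply to this bank unchanged and with no modelling error.

**Remark 3 (Comparison with a repeated pole).** Fix $W\in(0,\pi)$, and let $L\to\infty$ with $\varepsilon\to0$ and $h=o(L)$. Then $r\to1$. By (15), the sampling bank has $\bar\delta\to0$ as soon as $\liminf n/L\ge W/\pi$. By Remark 1, no linear compression achieves this with a smaller ratio.

For a pole of multiplicity $n$ with argument $\varphi$, (2) gives
$$\frac{L}{\|G(e^{i\theta})\|^2}=a_0-a_1\cos(\theta-\varphi),\qquad a_0^2-a_1^2=\frac{L^2}{n^2}.$$
If such filters are settled and $\bar\delta\to0$, then by (5) this function tends to $1$ in measure on the band. This forces $a_0\to1$ and $a_1\to0$, so $n/L\to1$. Thus a repeated pole can be asymptotically lossless on a fixed band only if it gives up compression.

## 7 Cramér–Rao bound for the frequency

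Let $\mathbf v=\big(i\partial_\theta-\tfrac{L-1}2\big)\mathbf e_\theta$. This vector is orthogonal to $\mathbf e_\theta$, and $\|\mathbf v\|^2=L(L^2-1)/12$. With the amplitude unknown, the Cramér–Rao bound for $\theta$ based on $\Pi\mathbf y$ is $\sigma^2/(2|a|^2J)$, where
$$J=\min_{c\in\mathbb C}\|\Pi(\mathbf v-c\,\mathbf e_\theta)\|^2 ;$$
see Stoica and Moses (2005, Appendix B). For the full record, $J=\|\mathbf v\|^2$.

Define the *efficiency* $E(\theta)=J/\|\mathbf v\|^2$. The filter multiplies the Cramér–Rao bound by $1/E(\theta)$. Since $\langle\Pi\mathbf v,\mathbf e_\theta\rangle=-\langle\Pi^\perp\mathbf v,\mathbf e_\theta\rangle$, we have
$$(1-E)\|\mathbf v\|^2=\|\Pi^\perp\mathbf v\|^2+\frac{|\langle\Pi^\perp\mathbf v,\mathbf e_\theta\rangle|^2}{L(1-\delta)}. \tag{18}$$

**Theorem 3.** (a) *For every settled G-filter and every $\theta$, with $\delta=\delta(\theta)$,*
$$1-E(\theta)\ge3\kappa^2\delta(1-\delta). \tag{19}$$
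*If $\varepsilon\le1/100$ and $L\ge10$, then (19) also holds with $\delta$ replaced by $\min\{\delta,1/5\}$.*

(b) *For the sampling bank, with $\delta=\delta(\theta_0)$,*
$$1-E(\theta_0)\le\frac{3\delta\,(1+2\delta+2/n)^2}{\kappa^2(1-\delta)(1-L^{-2})}. \tag{20}$$

**Proof.** (a) Take $\theta=0$ and let $g=\Pi^\perp\mathbf e_0$, so that $g(1)=L\delta>0$. Write $g=\chi u$ with $\deg u\le d:=L-n-1$.

The polynomial $z^d\overline{u(1/\bar z)}$ has the same modulus as $u$ on $\mathbb T$. By the description of the maximizers in Lemma 1, it is a multiple of $u$. Comparing logarithmic derivatives at $1$ gives $\operatorname{Re}(u'(1)/u(1))=d/2$. Also, by (2),
$$\operatorname{Re}\frac{\chi'(1)}{\chi(1)}=\sum_{j=1}^n\frac{1+P(p_j,0)}2=\frac{n+\|G(1)\|^2}2 .$$
Consequently,
$$\operatorname{Re}\langle g,\mathbf v\rangle=\operatorname{Re}\Big(g'(1)-\tfrac{L-1}2\,g(1)\Big)=\tfrac12L\delta\,\|G(1)\|^2 .$$
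The Cauchy–Schwarz inequality gives $\|\Pi^\perp\mathbf v\|^2\ge|\langle g,\mathbf v\rangle|^2/(L\delta)$. By (18) and (5),
$$(1-E)\|\mathbf v\|^2\ge\frac{|\langle g,\mathbf v\rangle|^2}{L\delta(1-\delta)}\ge\frac{L\delta\,\|G(1)\|^4}{4(1-\delta)}\ge\frac{\kappa^2L^3}4\,\delta(1-\delta).$$
This proves (19).

For the second claim, only the case $\delta>4/5$ needs an argument. Add the poles $q_{n+1},\dots,q_L$ one at a time. All the resulting filters are settled. The kernel of $\Phi$ shrinks at each step, so $E$ does not decrease, and the loss falls to zero.

Suppose that one step took the loss from above $4/5$ to below $1/5$. By (5), it would raise the gain by more than
$$L\Big(\frac{4\kappa}5-\frac1{5\kappa}\Big)\ge0.58L .$$
But one pole adds at most $(1+r)/(1-r)\le1+2L/h<0.54L$. Hence some intermediate filter has its loss in $[1/5,4/5]$, and we apply (19) to that filter.

(b) Differentiating (17) in both variables gives
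$$\|\Pi^\perp\mathbf v\|^2=\sum_{j>n}|\xi_j|^2\,\Big|-i\frac{\xi_j'}{\xi_j}-\frac{L-1}2\Big|^2 .$$
At $\theta=\theta_0=0$ we have $\zeta=\pm1$ and $T(1)=L(1+\varepsilon\zeta)/(1-\varepsilon\zeta)$. From the formulas for $\eta$ and $\phi_j$,
$$\begin{aligned}
-i\frac{\xi_j'(0)}{\xi_j(0)}-\frac{L-1}2&=-\frac{T(1)}2+\sum_{l<j}P(q_l,0)+\frac{1+\bar q_j}{2(1-\bar q_j)}\\
&=\frac{T(1)}2-\sum_{l\ge j}P(q_l,0)+\frac{1+\bar q_j}{2(1-\bar q_j)}.
\end{aligned}$$
For $j>n$, the last sum is at most $N(0)\le L\delta/\kappa$, and $|1-q_j|\ge\sin(|t_j|/2)\ge n/L$. The modulus of the whole expression is therefore at most $\frac L{2\kappa}(1+2\delta+2/n)$.

Finally, $\sum_{j>n}|\xi_j(0)|^2=L\delta$, and the right side of (18) is at most $\|\Pi^\perp\mathbf v\|^2/(1-\delta)$. This gives (20). $\square$

**Corollary 1 (Sharp constants).** *Let $n\to\infty$ with $\limsup n/L<1$, $\varepsilon\log n\to0$ and $\log(1/\varepsilon)=o(n)$. Then, with infima over the settled G-filters of size $n$,*
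$$\inf\delta(\theta_0)\sim\frac{\log(1/\varepsilon)}{\pi L}\cot\frac{\pi n}{2L},\qquad \inf\big(1-E(\theta_0)\big)\sim\frac{3\log(1/\varepsilon)}{\pi L}\cot\frac{\pi n}{2L}.$$
*The sampling bank attains both asymptotic values. If also $n=o(L)$, they become $2\log(1/\varepsilon)/(\pi^2n)$ and $6\log(1/\varepsilon)/(\pi^2n)$.*

**Proof.** We have $\kappa\to1$. For any $\nu\sim n$, (9) gives $D(\nu)\sim\frac h{\pi L}\cot\frac{\pi n}{2L}$. This is of order $h/n$, so it tends to zero and is at least a constant times $1/n$. Since $\gamma\log n\to0$, it follows that $D(\nu)^\gamma\to1$. Now apply Theorems 1 and 2 with $W=0$, and then Theorem 3. $\square$

## 8 Extension to a fixed tolerance

For fixed $\varepsilon$ and $1\ll n\ll L$, the loss of the sampling bank at $\theta_0$ has the exact order $1/n$, by (15), (17) and Proposition 1. The bound (10) has the smaller order $n^{-1-\gamma}$. We now show that the lower bound gives the true order.

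**Theorem 4.** *Fix $\varepsilon_0\in(0,1)$ and $K\ge0$. There are constants $c_1,c_2>0$, depending only on $\varepsilon_0$ and $K$, such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $h\le n\le\kappa L/6$.*

(a) *Every settled G-filter of size $n$ has $\delta(\theta)\ge c_1(h/n)^{1+\gamma}$ at every frequency.*

(b) *For each $\theta_0$, some settled G-filter of size $n$ has $\delta(\theta)\le c_2(h/n)^{1+\gamma}$ for all $|\theta-\theta_0|\le K/L$.*

**Proof.** (a) Here $\nu=(n+1+\gamma)/\kappa\le3n/\kappa\le L/2$. We have $\tanh\frac h{2L}\ge\frac h{3L}$ and $\cot\frac{\pi\nu}{2L}\ge\frac L{2\nu}$. Since $\arctan x\ge\pi x/4$ on $[0,1]$, (9) gives $D(\nu)\ge\kappa h/(36n)$. Apply Theorem 1 with $W=0$.

(b) The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varepsilon_0$ and $K$. Note that $h$, $\kappa$ and $1-\gamma$ are bounded away from zero. Since $\delta\le1$, the claim is trivial for bounded $n$, so we assume $\kappa n\ge50(1+K)$. Put
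$$\mu=\frac{\kappa n}{25L},\qquad\lambda=1-\mu .$$
Then $1/2\le\lambda\le\rho_0$ and $K/L\le\mu/2$.

*Step 1: construction.* We choose $f$ so that $\arg Y$ is close to its extreme values $\mp\alpha$ for $1/L\ll\pm t\ll\mu$. Let
$$u(t)=1-e^{i\alpha\operatorname{sign}t}\cos\alpha,\qquad 0<|t|<\pi .$$
Then $|u|=\varepsilon$ and $\arg(1-u)=\alpha\operatorname{sign}t$. Let $u_L$ be the Fejér mean of $u$ of degree $L-1$, regarded as a Laurent polynomial in $z=e^{it}$. Then $z^Lu_L$ is a polynomial bounded by $\varepsilon$ on $\overline{\mathbb D}$. Define
$$\beta(z)=\frac{\mu(1+z)}{2(1-\lambda z)},\qquad f=\beta^2z^Lu_L+\varepsilon(1-\beta)^2 .$$
Since $2\beta-1=(z-\lambda)/(1-\lambda z)$ is unimodular on $\mathbb T$, we have $|\beta|^2+|1-\beta|^2=1$ there. Thus $|f|\le\varepsilon$, and Lemmas 2 and 3 apply to $f$.

Lemma 3(a) at $z=\lambda$ gives
$$\sum_{j=1}^L\frac1{|1-\lambda q_j|^2}\le\frac{T(\lambda)}\mu\le\frac L{\kappa\mu}. \tag{21}$$
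So at most $25\mu L/\kappa=n$ zeros satisfy $|1-\lambda q_j|\le5\mu$. Take all of these as poles, and add other zeros arbitrarily until there are $n$. The resulting filter is settled.

*Step 2: the unused zeros.* Let $j>n$. Then $|\beta(q_j)|\le1/5$, so
$$|f(q_j)-\varepsilon|\le\varepsilon\big(2|\beta(q_j)|^2+2|\beta(q_j)|\big)\le\varepsilon/2 .$$
Hence $|q_j|^L\ge\varepsilon/2$, and $1-|q_j|^2\lesssim h/L$. For $|t|\le\mu$,
$$|e^{it}-q_j|\ge|1-\lambda q_j|-2\mu\ge\tfrac35|1-\lambda q_j| .$$
With (21), this gives $N(t)\lesssim h/\mu$ for $|t|\le\mu$.

Now let $|\theta|\le K/L$. Since $N$ is the derivative of $\arg R$, we get $|k_\theta(e^{it})|\lesssim h/\mu$ for $|t|\le\mu$. For $\mu\le|t|\le\pi$, the formula for $k_\theta$ gives $|k_\theta(e^{it})|\lesssim1/|t|$. Because $P(\lambda,t)\asymp\mu/(\mu^2+t^2)$, it follows that
$$\int|k_\theta|^2\lesssim\frac h\mu,\qquad |k_\theta(e^{it})|^2\lesssim\frac{h^2}\mu\,P(\lambda,t).$$
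Lemma 3(b) and Lemma A.1 with $Z=1/Y$ now yield
$$\int\frac{|k_\theta|^2}\Omega\lesssim\frac{h^{1+\gamma}}{\mu\,|Y(\lambda)|}.$$

By Lemma 3(b) and (c), $\Omega(e^{i\theta})\lesssim|Y(\rho_0e^{i\theta})|$. The gradient estimate for the bounded harmonic function $\arg Y$ gives $|Y'/Y|\lesssim L$ on $|z|=\rho_0$. Hence $|Y(\rho_0e^{i\theta})|\lesssim|Y(\rho_0)|$. The upper bound in (12) becomes
$$\delta(\theta)\lesssim\frac{h^{1+\gamma}}n\,\left|\frac{Y(\rho_0)}{Y(\lambda)}\right|. \tag{22}$$

*Step 3: the ratio in (22).* For $0<|t|\le\pi/2$, the function $u$ is constant within distance $|t|$ of $t$. The tail bound for the Fejér kernel then gives $|u_L-u|\lesssim1/(L|t|)$. Also $|1-\beta(e^{it})|\le|t|/\mu$. Therefore
$$|e^{-iLt}f(e^{it})-u(t)|\lesssim\frac1{L|t|}+\frac{|t|}\mu,\qquad0<|t|<\pi,$$
where the case $|t|>\pi/2$ is trivial. The map $\zeta\mapsto\arg(1-\zeta)$ is Lipschitz on $|\zeta|\le\varepsilon_0$. By (8),
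$$|\arg Y(e^{it})+\alpha\operatorname{sign}t|\lesssim\frac1{L|t|}+\frac{|t|}\mu . \tag{23}$$

Let
$$Q_\rho(t)=\partial_t\log|1-\rho e^{it}|^2=\frac{2\sin t}{(1-\rho)^2/\rho+|1-e^{it}|^2}$$
be the conjugate Poisson kernel. Since $\log Y$ is analytic on $\overline{\mathbb D}$,
$$\log\left|\frac{Y(\rho_0)}{Y(\lambda)}\right|=\int_{-\pi}^\pi\arg Y(e^{it})\,\big(Q_{\rho_0}(t)-Q_\lambda(t)\big)\frac{dt}{2\pi}.$$
We have $\int_0^\pi Q_\rho\,dt=2\log\frac{1+\rho}{1-\rho}$. Replacing $\arg Y$ by $-\alpha\operatorname{sign}t$ therefore gives the value
$$-\gamma\log\frac{M\mu}{1+\lambda}=-\gamma\log n+O(1).$$

To bound the error of this replacement, note that
$$|Q_{\rho_0}(t)-Q_\lambda(t)|\lesssim\frac{|t|\,\mu^2}{(L^{-2}+t^2)(\mu^2+t^2)}.$$
By (23), the error is at most a constant times
$$\int_{\mathbb R}\frac{L^{-1}}{L^{-2}+t^2}\,dt+\int_{\mathbb R}\frac{\mu}{\mu^2+t^2}\,dt=2\pi .$$
Thus $|Y(\rho_0)/Y(\lambda)|\lesssim n^{-\gamma}$, and (22) proves (b). $\square$

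## 9 Numerical example

Examples 4–6 of Zhu and Tang (2026) use $L=98$, $n=20$, $\varepsilon=10^{-3}$, the band $[1.75,2.25]$, and the repeated pole $0.58e^{2i}$. The table evaluates our formulas for these parameters; no simulation is involved. The first row is accurate to the digits shown, and the last row is rounded down.

| Filter | Formula | Loss at $\theta=2$ | Mean loss on the band |
|---|---|---|---|
| Repeated pole | (2), (5) | 23% | 28% |
| Sampling bank | (17) | 6.7% | 7.1% |
| Every settled filter | (10) | at least 6.2% | at least 6.5% |

Changing the poles divides the mean loss by about four, with no change in the size of the semidefinite program. Any further redesign under (1) can gain only about half a percentage point.

Theorem 3 translates these figures into Cramér–Rao bounds at $\theta=2$. The repeated pole multiplies the full-record bound by at least $2.1$, and the sampling bank by at most $1.5$. Every settled filter of this size multiplies it by at least $1.2$.

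## 10 Concluding remarks

Requiring a G-filter to forget its initial state also makes it forget part of the signal. For one cisoid in white noise, we have bounded this loss from below for all pole configurations. The bound has the sharp constant under the assumptions of Corollary 1 and the sharp order under those of Theorem 4.

These results describe the information contained in the state. They do not rank particular estimators at finite SNR, and they do not address the resolution of several close lines. We leave three questions open:

1. What is the sharp constant in Theorem 4 for fixed $\varepsilon$?
2. What is the optimal order for fixed $\varepsilon$ when $LW\to\infty$?
3. Does the sampling bank remain asymptotically optimal for the Fisher information of a cluster of lines?

## Appendix A: Auxiliary lemma

The proof below uses the classical argument for Kolmogorov's weak-type inequality; see Garnett (1981, Ch. III).

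**Lemma A.1.** *Let $0<\gamma<1$. Let $Z$ be analytic and without zeros on $\overline{\mathbb D}$, with $|\arg Z|\le\pi\gamma/2$. Let $z_0\in\mathbb D$ and $\Lambda_0,\Lambda_1>0$. Suppose that $U\ge0$ satisfies $\int U\le\Lambda_0$ and $U(e^{it})\le\Lambda_1P(z_0,t)$. Then*
$$\int U|Z|\le\frac{\Lambda_0^{1-\gamma}(2\Lambda_1)^\gamma}{1-\gamma}\,|Z(z_0)| .$$

**Proof.** Scale $Z$ so that $|Z(z_0)|=1$, and put $V=Z^{1/\gamma}$. Then $\operatorname{Re}V\ge0$.

For $x>0$, the harmonic function $\operatorname{Re}(V/(V+x))$ is nonnegative. It is at least $1/2$ where $|V|\ge x$, and at most $1/x$ at $z_0$. Hence the part of $\mathbb T$ where $|V|\ge x$ has harmonic measure at most $2/x$ from $z_0$.

It follows that the integral of $U$ over $\{|Z|\ge y\}$ is at most $\min\{\Lambda_0,\,2\Lambda_1y^{-1/\gamma}\}$. Integrating over $y>0$ gives the result. $\square$
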